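# On the Solvable Cases of the Trahtenbrot–Zykov Problem: Chordal Links and Links with Bounded Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link of a vertex is the subgraph induced by its neighbors. The Trahtenbrot–Zykov problem asks which graphs $L$ occur as the link of every vertex of some graph, or of some finite graph. It was solved for trees in 1980 and is algorithmically unsolvable in general. This work locates the boundary between these cases. We solve both versions for all chordal graphs, the finite one by an explicit linear system. We then prove that, on a hereditary class closed under gluing at a vertex, either version is decidable if and only if all graphs of the class are chordal. In particular, for links with no cycle longer than $c$, the problem is decidable exactly when $c\le 3$. We also extend the decidability to $k$-hop subgraphs with no cycle longer than $2k+1$.

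## 1 Introduction

Subgraph graph neural networks (GNNs) describe a graph through the subgraphs around its vertices. Their expressive power depends on whether this description determines the graph. The inverse question is whether a given description belongs to any graph at all.

The basic case is a single 1-hop subgraph. Let $\mathrm{lk}_G(v)$ be the subgraph induced by the neighbors of $v$. Trahtenbrot and Zykov asked in 1963 (Zykov, 1964) for which finite graphs $L$ there is a graph $G$ with

$$\mathrm{lk}_G(v)\cong L\quad\text{for all } v\in V(G),\tag{1}$$

and when $G$ can be finite.

Bulitko (1973) proved that no algorithm decides (1) if $G$ may be infinite. The problem has been studied class by class, for instance for paths and cycles (Brown & Connelly, 1975) and for trees (Blass et al., 1980; Bugata et al., 1995). For prescribed sets of $k$-hop subgraphs, it is solvable when they are trees (Esselstein & Winkler, 2010), or when the cycle lengths of $G$ itself are bounded (Winkler, 1983). To our knowledge, it has remained open how far beyond trees the solvable classes of links extend.

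We answer this question using an idea of Chen, Zhang and Wang (2025). They show that subgraph GNNs identify suitably colored graphs with no cycle longer than $2k+1$, by gluing local isomorphisms into a global one. We use the same gluing to construct a graph, where they use it to compare two.

**Our contributions.**

- We characterize the chordal graphs $L$ for which (1) has a solution, and those for which it has a finite solution.
- We show that allowing cycles of any one length $\ell\ge4$ makes both questions undecidable, even if the cycles are edge-disjoint. This classifies all hereditary classes closed under gluing at a vertex.
- We decide finite realizability for $k$-hop subgraphs with no cycle longer than $2k+1$.

**Organization.** Section 2 gives the motivation and definitions, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Links and their realizations

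### 2.1 Motivation

The argument of Chen et al. (2025) has two ingredients. Distinct colors on nearby vertices make each gluing step unique. The absence of long cycles ensures that the step overlooks no edge.

For our problem the colors cost nothing, since we may choose them. The cycle condition needs more care. Every finite chordal graph has a vertex whose link is complete, so a finite solution of (1) is never chordal unless $L$ is complete. We therefore restrict only the cycles of $L$, and glue along a graph whose cycles are too long for any link to detect.

### 2.2 Realizable graphs

Graphs are simple and countable, and $L$ is finite and nonempty.

**Definition 2.1.** A *realization* of $L$ is a nonempty graph $G$ satisfying (1). We call $L$ *realizable* if it has a realization, and *finitely realizable* if it has a finite one.

A graph is *chordal* if it has no induced cycle longer than 3. An *$\ell$-cactus* is a finite graph in which every block is an edge or an $\ell$-cycle.

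**Definition 2.2.** A class of finite graphs is *block-closed* if it is closed under isomorphism, under taking induced subgraphs, and under gluing two disjoint members at one vertex.

Examples are forests and chordal, outerplanar, bipartite and perfect graphs. So are the graphs of girth at least $g$, and the graphs with no cycle longer than $c$.

### 2.3 Lifts and link coverings

A *lift* of a multigraph is a covering in the usual sense, bijective on the edges at each vertex. Every multigraph has lifts of arbitrarily large girth. If the multigraph is finite, they can be taken finite, because free groups are residually finite.

A *link covering* $p:Y\to X$ maps each $\mathrm{lk}_Y(y)$ isomorphically onto $\mathrm{lk}_X(p(y))$. For connected $X$, link coverings are the covering spaces of the clique complex $|X|$. Taking the fiber over a base vertex identifies them with right $\pi_1|X|$-sets.

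## 3 Solvable and unsolvable classes of links

**Theorem 3.1.** *For a block-closed class $\mathcal C$, the following are equivalent.*

1. *Every graph in $\mathcal C$ is chordal.*
2. *Some algorithm decides, given $L\in\mathcal C$, whether $L$ is realizable.*
3. *Some algorithm decides, given $L\in\mathcal C$, whether $L$ is finitely realizable.*

*Proof.* If all members are chordal, Theorem 3.4 gives both algorithms. Otherwise $\mathcal C$ contains $K_2$ and some $C_\ell$ with $\ell\ge4$, hence every connected $\ell$-cactus. Every $\ell$-cactus is an induced subgraph of a connected one, so Theorem 3.6 excludes both algorithms. ∎

**Corollary 3.2.** *For links with no cycle longer than $c$, either problem is decidable if and only if $c\le3$. The same holds for induced cycles. Both problems are undecidable for outerplanar links of girth at least $g$, for every $g$.*

### 3.1 Chordal links

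Let $L$ be chordal with $n$ vertices, and fix $n^2+1$ colors. A *clique tree* of a graph is a tree on its maximal cliques in which the cliques containing any given vertex form a subtree.

**Definition 3.3.**

- A *star type* is a triple $(c,F,\tau)$. Here $F$ is a graph whose vertices are colors, $c\in V(F)$ is adjacent to all other vertices, $F-c\cong L$, and $\tau$ is a clique tree of $F$.
- A *bag type* $\beta$ consists of a nonempty color set $K$ and star types $t_c=(c,F_c,\tau_c)$ for $c\in K$, such that $K$ is a maximal clique of each $F_c$.
- A *port* of $\beta$ is a set $K'$ adjacent to $K$ in some $\tau_c$.
- Bag types $(K,t)$ and $(K',t')$ are *compatible* if $K\cap K'\neq\emptyset$ and every $c\in K\cap K'$ satisfies $t_c=t'_c$ and $KK'\in E(\tau_c)$.

Take a variable $x_\beta$ for each bag type and a variable $y_{\beta\beta'}$ for each unordered compatible pair. Impose

$$x_\beta=\sum_{\beta'}y_{\beta\beta'}\quad\text{for each }\beta\text{ and each port }K'\text{ of }\beta,\tag{2}$$

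where $\beta'$ ranges over the types compatible with $\beta$ that have color set $K'$.

**Theorem 3.4.** *Let $L$ be chordal with $n$ vertices.*

1. *$L$ is finitely realizable if and only if (2) has a nonnegative solution with $x\ne0$.*
2. *$L$ is realizable if and only if there is a nonempty set of bag types in which every port of every member is the color set of a compatible member.*

*Both conditions can be tested in time $2^{O(n^2\log n)}$.*

A *scaffold* is a nonempty graph whose nodes carry bag types, such that adjacent nodes are compatible and each node has, for each port $K'$, exactly one neighbor with color set $K'$. The main step is the following.

**Theorem 3.5.** *A chordal graph has a realization if and only if it has a scaffold. It has a finite realization if and only if it has a finite scaffold.*

The proofs are in Appendix A. Bags are glued by matching colors, so each vertex extends in exactly one way along its clique tree. Large girth of the scaffold rules out unwanted edges.

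Theorem 3.4 extends the solution for trees of Blass et al. (1980), and covers split graphs, interval graphs and $k$-trees. Representations of graphs with chordal links by subtrees are due to Gavril (1996) and were developed by Abrishami & Knappe (2025). We include a short proof of the form we need.

### 3.2 Links with cycles of length $\ell\ge4$

**Theorem 3.6.** *For each fixed $\ell\ge4$, realizability and finite realizability of $\ell$-cacti are both undecidable.*

The proof is in Appendix B and has to overcome two obstacles. First, triangulated surfaces whose links are 4-cycles or 5-cycles have positive curvature and leave no room for a computation. We construct folded hyperbolic surfaces whose links are chains of such cycles. Second, a single link fixes the frequency of every local pattern, whereas the frequencies in a computation are not known in advance. We make them uniform by secret sharing.

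Theorem 3.6 strengthens the theorem of Bulitko (1973). It also implies that the finite problem is unsolvable for unrestricted links, a question recorded by Straub (2008). Its purpose here is to show that Theorem 3.4 reaches the boundary.

### 3.3 An extension to $k$-hop subgraphs

The *$k$-hop subgraph* of $v$ is the subgraph induced by the vertices within distance $k$ of $v$, rooted at $v$.

**Theorem 3.7.** *Given $k\geq 1$ and a finite set $\mathcal B$ of finite rooted graphs with no cycle longer than $2k+1$, one can decide whether some nonempty finite graph has all its $k$-hop subgraphs in $\mathcal B$.*

The cycle bound is that of Chen et al. (2025), imposed only locally. Appendix C reduces this problem to the cycle-free case of Esselstein & Winkler (2010).

## 4 Conclusion

The chordal graphs form the largest block-closed class on which the Trahtenbrot–Zykov problem is solvable, for finite and for arbitrary realizations. In terms of cycle length, the boundary lies between 3 and 4.

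Some questions are not settled here. Our algorithm is exponential, and we do not determine the exact complexity of the chordal case. Our hard cacti are disconnected and have unbounded degree. For $k$-hop subgraphs, we do not claim that $2k+1$ is the largest decidable cycle bound.

## A Proofs for Section 3.1

We first deduce Theorem 3.4 from Theorem 3.5.

*Proof of Theorem 3.4.* Counting the nodes and edges of a finite scaffold by type gives a solution of (2). Conversely, if (2) has a nonnegative solution with $x\neq 0$, it has an integral one. Take $x_\beta$ nodes of type $\beta$. For each port, split these nodes into parts of sizes $y_{\beta\beta'}$, and join the two parts belonging to each compatible pair by a perfect matching. This is a finite scaffold.

The types in any scaffold form a set as in part 2. Conversely, from such a set we grow a tree by attaching a compatible node at every port not yet used.

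A chordal graph on $n$ vertices has at most $n$ maximal cliques. Hence there are $2^{O(n\log n)}$ star types and $2^{O(n^2\log n)}$ bag types. Part 1 is a linear program. Part 2 is tested by repeatedly deleting types that have an unmatched port. ∎

*Proof of Theorem 3.5.* Both constructions below preserve finiteness.

**From a scaffold to a realization.** A lift of a scaffold is a scaffold, so let $H$ be one of girth greater than $3n$. For a color $c$, a *$c$-region* is a component of the subgraph induced by the nodes whose color sets contain $c$.

By compatibility, $t_c=(c,F,\tau)$ is constant on a $c$-region, and sending each node to its color set maps the region homomorphically to $\tau$. By the port condition, this map is bijective on the neighbors of each node. As $\tau$ is a tree, the map is an isomorphism. In particular, a region has at most $n$ nodes.

The vertices of $G$ are the pairs $(c,T)$ with $T$ a $c$-region. Two distinct vertices are adjacent if their regions share a node.

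Fix $v=(c,T)$ with star type $(c,F,\tau)$. For each color $d$ of $F-c$, the nodes of $T$ containing $d$ form a nonempty subtree, which lies in a single $d$-region. So $v$ has exactly one neighbor $u_d$ of each such color, and no other neighbors.

If $dd'\in E(F)$, some node of $T$ contains both colors, so $u_d$ and $u_{d'}$ are adjacent. Conversely, suppose they are adjacent. The regions of $v,u_d,u_{d'}$ then intersect pairwise. Together they have at most $3n$ nodes, so they induce a tree. By the Helly property of subtrees they have a common node, and hence $dd'\in E(F)$. Thus $\mathrm{lk}_G(v)\cong L$.

**From a realization to a scaffold.** A realization $G$ is $n$-regular. We can therefore color it with $n^2+1$ colors so that distinct vertices within distance 2 have different colors.

For a nonempty clique $Q$, the common neighbors of $Q$ induce a chordal graph. Let its components be $C_1,\dots,C_{r(Q)}$, with $r(Q)=0$ when $Q$ is maximal. Choose maximal cliques $K_i\supset Q$ meeting $C_i$, and join $K_i$ to $K_{i+1}$ for $i<r(Q)$. Doing this for all $Q$ defines a graph $H$ on the maximal cliques. It is simple because $K_i\cap K_{i+1}=Q$.

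Let $H_Q$ be the subgraph induced by the maximal cliques containing $Q$. It is connected, by downward induction on $|Q|$. Indeed, if $Q$ is not maximal, the connected graphs $H_{Q\cup\{u\}}$ cover its nodes. Two of them meet when the added vertices are adjacent, and the path chosen for $Q$ connects the different components $C_i$.

For a chordal graph, the number of components equals $\sum(-1)^{|U|-1}$ over its nonempty cliques $U$, as one sees by deleting simplicial vertices. Hence, summing over cliques of $G$,

$$|E(H_{\{v\}})|-|V(H_{\{v\}})|=\sum_{Q\ni v}(r(Q)-1)=-\sum_{U\ni v}\ \sum_{Q:\,v\in Q\subseteq U}(-1)^{|U\setminus Q|}=-1.$$

So $H_{\{v\}}$ is a tree. Since each $H_{\{u,v\}}$ is connected, it is a clique tree of the closed neighborhood $N[v]$. Replacing vertices by their colors gives each vertex a star type and each node of $H$ a bag type.

Adjacent nodes $K,K'$ lie in a common $N[v]$, so their common colors are exactly those of $K\cap K'$. They are therefore compatible. Every port is the color set of a neighbor by construction. Finally, two neighbors of $K$ with the same color set contain a common vertex $v\in K$. Both lie in $N[v]$, where colors are distinct, so they coincide. ∎

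## B Proofs for Section 3.2

Fix $\ell\ge4$. We state four lemmas, deduce Theorem 3.6, and then prove the lemmas.

**Lemma B.1.** *There are a finite connected graph $X$ whose links are nonempty connected $\ell$-cacti, a closed orientable surface of genus at least 1 with fundamental group $\Gamma$, and homomorphisms $\iota:\Gamma\to\pi_1|X|$ and $\kappa:\pi_1|X|\to\Gamma$ with $\kappa\iota=\mathrm{id}$.*

A *constraint system* over $\Gamma$ consists of a finite set $A$ and finitely many pairs $(g_i,R_i)$ with $g_i\in\Gamma$ and $R_i\subseteq A^2$. A *solution* is a nonempty countable right $\Gamma$-set $\Omega$ with a map $f:\Omega\to A$ such that $(f(\omega),f(\omega g_i))\in R_i$ for all $\omega$ and $i$.

**Lemma B.2.** *For each such surface group $\Gamma$, the existence of a solution and the existence of a finite solution are both undecidable.*

A *view system* assigns to each $x\in V(X)$ a finite nonempty set $\mathcal V_x$ of *views*, these sets being disjoint. Each view gives a label to every edge at $x$. A *labeled covering* is a nonempty link covering $p:Y\to X$ with a view from $\mathcal V_{p(y)}$ at each $y$, such that the two ends of every edge give it the same label. It is *balanced* if all views in $\bigcup_x\mathcal V_x$ occur equally often, possibly infinitely often.

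**Lemma B.3.** *Given a constraint system, an algorithm either finds that it has no solution or computes a view system with the following properties. Every solution yields a balanced labeled covering, and every labeled covering yields a solution. Both directions preserve finiteness.*

**Lemma B.4.** *Given a view system, one can compute an $\ell$-cactus $L$ with the following properties. Every balanced labeled covering yields a realization of $L$, and every realization yields a labeled covering. Both directions preserve finiteness.*

*Proof of Theorem 3.6.* The objects of Lemma B.1 are fixed finite data. By Lemmas B.3 and B.4, an algorithm for realizability, or finite realizability, of $\ell$-cacti would decide the corresponding problem of Lemma B.2. ∎

### Proof of Lemma B.1

Let a cocompact discrete isometry group of the Euclidean or hyperbolic plane act on a connected, locally finite graph, with finite stabilizers and finitely many orbits. The group is residually finite and virtually torsion-free. So it has a torsion-free, orientation-preserving subgroup $\Gamma$ of finite index whose nontrivial elements move every vertex by more than 3. We call such a subgroup *deep*. It is a surface group, and the quotient graph has the same links.

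**Case $\ell\ge6$.** Take the quotient of the regular triangulation of degree $\ell$ by a deep subgroup.

**Case $\ell=5$.** Two-color the faces of the regular triangulation of degree 8, and direct the edges counterclockwise around the black faces. Every face is then a directed cycle, and incoming and outgoing arcs alternate at each vertex. Let $\Delta$ be the quotient by a deep subgroup of the symmetries preserving the directions.

The four arcs leaving a vertex $s$ form two opposite pairs. These pairs are the vertices of $X$ *over* $s$, and $[st]$ denotes the pair containing $s\to t$. Join the two vertices over $s$ to each other, and join $[st]$ to both vertices over $t$.

Let $v=\{s\to t,\ s\to t'\}$, and let $w$ be the other vertex over $s$. The neighbors of $v$ are $w$, the four vertices $[us]$, and the four vertices over $t$ and $t'$. The two faces $stu$ and $stu'$ give the pentagon

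$$w,\ [us],\ [tu],\ [tu'],\ [u's].$$

Here $[tu]\ne[tu']$ because these arcs are not opposite. The arc $s\to t'$ gives a second pentagon, which meets the first only in $w$. There are no other edges in the link, since $\mathrm{lk}_\Delta(s)$ is an 8-cycle.

Under the projection $|X|\to|\Delta|$, the preimage of a vertex is an edge. The preimage of an edge is a triangle with a pendant edge, and that of a face is a triangle with a further triangle on each side. A simplicial map with contractible preimages of closed simplices is a homotopy equivalence (Quillen, 1973, Theorem A). This gives $\iota$ and $\kappa$.

**Case $\ell=4$.** Let

$$W=\langle a,b,c,d\mid a^2,b^2,c^2,d^2,(ab)^2,(cd)^2,(ac)^3,(bd)^3\rangle.$$

This is the reflection group of a compact hyperbolic quadrilateral with sides $a,b,d,c$ in cyclic order. Put $P=\langle c,d\rangle$ and $P'=\langle a,b\rangle$.

The graph $\tilde X$ has *even* vertices $[w]=w\langle a\rangle$, *odd* vertices $(w)=w\langle d\rangle$, and *hubs* $wP$ and $wP'$. For every $w\in W$, join

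- $[w]$ to $[wc]$, $[wd]$ and $wP$;
- $(w)$ to $(wb)$, $(wa)$ and $wP'$;
- $[w]$ to $(wx)$ for $x\in J=\{b,\ c,\ cab,\ cdb,\ cdab\}$.

Let $\theta$ be the automorphism $a\leftrightarrow d$, $b\leftrightarrow c$ of $W$. The set $J$ is invariant under $x\mapsto\theta(x)^{-1}$. So $\theta$ induces an automorphism of $\tilde X$ exchanging even and odd vertices.

*The links.* We use Tits' theorem (Davis, 2008, §3.4), with the moves $ab\leftrightarrow ba$, $cd\leftrightarrow dc$, $aca\leftrightarrow cac$ and $bdb\leftrightarrow dbd$. A word is reduced if and only if no sequence of moves creates two equal adjacent letters. Two reduced words represent the same element if and only if moves connect them. The shortest representatives of the odd neighbors are as follows.

| Vertex | Odd neighbors |
|---|---|
| $[1]$ | $b,\ c,\ cab,\ cdb,\ cdab,\ ab,\ ac,\ acab,\ acdb,\ acdab$ |
| $[c]$ | $cb,\ 1,\ ab,\ db,\ dab,\ cab,\ cac,\ acb,\ cacdb,\ cacdab$ |
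| $[d]$ | $db,\ c,\ cdab,\ cb,\ cab,\ dab,\ dac,\ dacab,\ dacdb,\ dacdab$ |

The other neighbors of $[1]$ are $[c],[ac],[d],[ad],P,aP$. Comparing these with their translates by $c$ and $d$, and comparing the rows, gives:

- the common neighbors of $[1]$ and $[c]$ are $[ac],\ P,\ (ab),\ (cab)$;
- the common neighbors of $[1]$ and $[d]$ are $P,\ (c),\ (cab),\ (cdab)$.

Every triangle has two even or two odd vertices, so this lists all triangles up to $W$ and $\theta$. Apply $\theta$ to the five triangles that have an odd vertex, and translate the resulting even vertex to $[1]$. This shows that the odd–odd edges of $\mathrm{lk}([1])$ are $(c)(cdb)$, $(cdb)(cdab)$, $(b)(ab)$ and their images under $a$.

Hence $\mathrm{lk}([1])$ consists of the three 4-cycles

$$[c],[ac],(b),(ab);\qquad [c],P,[d],(cab);\qquad [d],(c),(cdb),(cdab)$$

and the images of the last two under $a$. This is a chain of five 4-cycles on 16 vertices. The link of $P$ is the 4-cycle $[1],[c],[cd],[d]$. By symmetry, all links are connected 4-cacti.

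*The surface.* We construct a $W$-equivariant map $\mathbb H^2\to|\tilde X|$. Let $o$ be the barycenter of the triangle $[1][c][ac]$.

- Map side $a$ to the polygonal path through $o$, $[1]$, the midpoint of $(b)(ab)$, and $P'$.
- Map side $c$ to the polygonal path through $o$, the midpoint of $[1][c]$, and $P$.
- Map sides $d$ and $b$ to the respective $\theta$-images of these paths.

Each path is fixed pointwise by its reflection. Together the four paths form a loop homotopic to the 4-cycle $[1],(b),(1),[c]$. This cycle is null-homotopic, because both $[c]$ and $(b)$ are adjacent to every vertex of the path $[1],(ab),[cd],(1)$.

So the map extends over the quadrilateral, and then equivariantly over $\mathbb H^2$. Its image contains all vertices, so $\tilde X$ is connected. Put $X=\Gamma\backslash\tilde X$ for a deep subgroup $\Gamma\le W$. The regular covering $|\tilde X|\to|X|$ gives $\kappa$, and the induced map $\Gamma\backslash\mathbb H^2\to|X|$ gives $\iota$. Equivariance gives $\kappa\iota=\mathrm{id}$. ∎

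### Proof of Lemma B.2

Any solution pulls back to $\Omega=\Gamma$, so the first problem is the domino problem on $\Gamma$. It is undecidable for genus 1 (Berger, 1966) and for every genus at least 2 (Aubrun et al., 2019). For genus 1, the second problem includes the question of whether a set of Wang tiles has a periodic tiling, which is undecidable (Gurevich & Koryakov, 1972).

It remains to treat finite solutions in genus at least 2. We run a machine in layers, in the manner of Robinson (1978), and close the surface by reflections, as in Scott (1978). Margenstern (2007) treats a related periodic problem in the hyperbolic plane.

**Reduction to pentagons.** A *pentagon surface* is a closed oriented surface made of finitely many pentagons, glued side to side with four corners at each vertex.

Consider a disc made of pentagons, with four at each inner vertex and one or two at each boundary vertex. The boundary vertices lying in one pentagon cut the boundary into arcs. Color the arcs with $1,2,3$ so that consecutive arcs differ. Take copies of the disc indexed by $z\in(\mathbb Z/2)^3$, and glue copy $z$ to copy $z+e_i$ along the arcs of color $i$. Orienting the copies by parity gives a pentagon surface, the *closure* of the disc.

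The closure of one pentagon has genus 2. Passing to a cover, we may take $\Gamma=\pi_1\Sigma$ for a pentagon surface $\Sigma$. Connected pentagon surfaces correspond to finite-index subgroups of the symmetry group of the right-angled pentagonal tiling of $\mathbb H^2$, so any two have a common finite cover. Thus a finite set of marked pentagons tiles some pentagon surface if and only if it tiles a finite cover of $\Sigma$.

The latter condition says that a constraint system has a finite solution. The set $A$ consists of the placements of tiles on a fundamental domain, and the relations require adjacent translates to match. It therefore suffices to construct tiles that tile some pentagon surface exactly when a given machine halts.

**The tiles.** Take a deterministic Turing machine started in state $q_0$ at the left end of a blank one-way tape, which it never leaves. Tiles may be rotated but not reflected. Their sides, counterclockwise, are:

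- *center*: out, out, out, out, out;
- *side tile*: in, right, out, out, left;
- *corner tile*: right, out, out, out, left.

An out side matches an in side, and a right side matches a left side, with equal symbols. Out sides are read clockwise, that is, from left to right.

Let $\circ$ be a padding symbol and $\sqcup$ the blank. The center carries $(q_0,\sqcup),\sqcup,\#,\circ,\circ$. The *signals* are $0$ and, for each state $q$, $\overrightarrow q$ and $\overleftarrow q$. A corner tile has the same signal on its left and right sides, and $\circ$ on its out sides. The side tiles are as follows, with $a$ a tape symbol and $s$ a signal.

| in | left, right | out | condition |
|---|---|---|---|
| $\circ$ | $s,\ s$ | $\circ,\ \circ$ | |
| $a$ | $0,\ 0$ | $a,\ \circ$ | |
| $a$ | $\overrightarrow q,\ 0$ | $(q,a),\ \circ$ | |
| $a$ | $0,\ \overleftarrow q$ | $(q,a),\ \circ$ | |
| $(q,a)$ | $0,\ \overrightarrow{q'}$ | $a',\ \circ$ | $\delta(q,a)=(q',a',\text{right})$ |
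| $(q,a)$ | $\overleftarrow{q'},\ 0$ | $a',\ \circ$ | $\delta(q,a)=(q',a',\text{left})$ |
| $\#$ | $0,\ 0$ | $\sqcup,\ \#$ | |

There are also *terminal* side and corner tiles. They carry the new symbol "stop" on the left and right. Their out sides are replaced by *end* sides, which match only end sides. The in symbol of a terminal side tile may be anything except a pair $(q,a)$ with $q$ non-halting.

Finally, all left and right sides carry an extra bit. It is 0 on the left and 1 on the right of a corner tile, and arbitrary on a side tile. So two corner tiles are never consecutive.

**A tiling forces halting.** The right–left gluings arrange the non-center tiles in cycles, called *rings*. Each ring contains a side tile, and either all or none of its tiles are terminal.

Consider two consecutive out sides of a center or a non-terminal ring, and the side tiles across them. Suppose the out sides are separated by a right–left gluing. Then all four corners at their common vertex are accounted for, so the two side tiles are consecutive. Otherwise the fourth corner has a left and a right side, so exactly one corner tile lies between them.

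These tiles therefore form a single ring, the *child*. The child of a ring is at least twice as long as that ring. Every ring contains a side tile and so is a child. Hence a shortest ring is the child of a center.

Follow the descendants of this center, counting the center as generation 0. We claim that, until the machine halts, the out symbols of generation $j$ other than $\circ$ spell the configuration at time $j$ on $j+2$ cells, followed by $\#$.

Suppose this holds for $j$ with a non-halting state. The child is then not terminal. Signals pass unchanged through corner tiles and through tiles with in symbol $\circ$. A nonzero signal can start only at the head, and must end at the adjacent tape cell. So the child spells the next configuration, with one more blank.

If the machine never halted, there would be arbitrarily long rings. This is impossible on a finite surface.

**Halting gives a tiling.** Start with one pentagon. Repeatedly surround the current disc with one pentagon on each boundary side and one at each boundary vertex lying in a single pentagon. For either orientation of the disc, the layers can be marked as above until the machine halts, and the next layer can be marked as terminal. All boundary sides are then end sides, so the closure of this disc is tiled. ∎

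### Proof of Lemma B.3

**Constraints on triangles.** Represent $\iota(g_i)$ by a closed walk $x_{i,0},\dots,x_{i,m_i}$ at the base vertex $x_0$. The fiber of a link covering is a $\Gamma$-set through $\iota$. Every $\Gamma$-set arises in this way, by letting $\pi_1|X|$ act through $\kappa$.

A *state* at $x$ gives a value $\alpha_{i,j}\in A$ to each pair $(i,j)$ with $x_{i,j}=x$. A state at $x_0$ also has a value $f$, subject to $\alpha_{i,0}=f$ and $(\alpha_{i,m_i},f)\in R_i$ for all $i$. States at the ends of an edge are *consistent* if $\alpha_{i,j}=\alpha_{i,j+1}$ for every step of a walk along that edge. Consistent assignments of states to a link covering $Y$ correspond exactly to solutions on its fiber.

Now record on each edge a consistent pair of states, and require the sides of each triangle to agree at its corners. Since links are connected, this is equivalent to assigning states to vertices. Encode all pairs of states in one finite cyclic group $C$. For each triangle $\sigma$ of $X$, we obtain a relation $T_\sigma\subseteq C^3$ on the values of its sides. If some $T_\sigma$ is empty, there is no solution, so assume none is.

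**The views.** We use a private-messages test in the style of Feige et al. (1994), checked through consistency of views as in Ishai et al. (2007).

Name the corners of each triangle $\sigma$ as $u,v,w$. A view at $x$ contains a *share* in $C$ for each edge at $x$. For $\sigma\ni x$, let $z_x\in C^3$ consist of the two shares of $x$ on $\sigma$, with 0 on the opposite side. For each such $\sigma$, the view also contains:

- if $x=u$: a triple $(\rho,\varphi,M)$ with $M=\varphi(T_\sigma-z_u-\rho)$;
- if $x=v$: a triple $(\rho',\varphi,m)$ with $m=\varphi(z_v+\rho')$;
- if $x=w$: a tuple $(\rho,\rho',M,m)$ with $\rho+\rho'=z_w$, $|M|=|T_\sigma|$ and $m\in M$.

Here $\rho,\rho',m\in C^3$, $M\subseteq C^3$, and $\varphi$ is a permutation of the set $C^3$. The triangle contributes $\varphi$ to the label of $uv$, $(\rho,M)$ to the label of $uw$, and $(\rho',m)$ to the label of $vw$. Shares are not part of the labels. We append a free index to each view so that all sets $\mathcal V_x$ have the same size.

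**From a labeled covering to a solution.** Give each edge the sum of its two shares. In each triangle, $m\in M$ implies $z_u+z_v+z_w\in T_\sigma$, as required.

**From a solution to a balanced covering.** Take the corresponding covering $Y$ with its edge values. Independently and uniformly at random, split each edge value into two shares, choose $\rho$ and $\varphi$ for each triangle, and choose the free indices. These choices determine a labeled covering.

We claim that the view at each vertex $y$ is uniform on $\mathcal V_{p(y)}$. Its shares are independent and uniform. Given all shares, the data of different triangles are independent, and each is uniform among the tuples allowed by the shares of $y$. This is immediate for the roles $u$ and $v$. For the role $w$, once $\rho$ is fixed, $(M,m)$ is the image under a uniform permutation of a fixed set with a marked element. Finally, the number of allowed tuples does not depend on the shares. This proves the claim.

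If $Y$ is finite, the disjoint union of the labeled coverings over all outcomes is balanced. If $Y$ is infinite, choose for each view an outcome in which it occurs, and take countably infinitely many copies of each. ∎

### Proof of Lemma B.4

The *codegree* of an edge $uv$ is the number of triangles containing it. It equals the degree of $v$ in $\mathrm{lk}(u)$. For the edges $e$ of $X$ and their labels $\lambda$, choose pairwise distinct integers $r(e)$ and $D(e,\lambda)$, all greater than $|V(X)|$.

**The graph $L$.** A labeled covering $Y$ can be enlarged to a graph $Z$ in two rounds.

1. To each edge over $e$ with label $\lambda$, attach triangles with new apexes until its codegree is $D(e,\lambda)$.
2. To each edge so created, attach triangles with new apexes until its codegree is $r(e)$.

An old vertex now has a link of $X$ with trees attached, and the link of a new vertex is a tree.

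Orient the edges of $X$. The *family* of $y\in V(Y)$ consists of $y$ and all vertices added, in either round, over the edges leaving $y$. The disjoint union of their links depends only on the view $\nu$ at $y$, and can be computed from $\nu$ without knowing $Y$. Call it $L_\nu$, and let $L$ be the disjoint union of all $L_\nu$. This is an $\ell$-cactus.

**From a balanced covering to a realization.** Partition $V(Z)$ into groups, each containing one family for every view. Form a bipartite multigraph with one node for $Z$ and one node for each group. For each $z\in V(Z)$, add an edge from the node of $Z$ to the group of $z$. Take a lift of girth greater than 6, finite if $Z$ is finite.

For each node over $Z$, take a copy of $Z$, whose vertices correspond to the edges at that node. Identify vertices whose edges end at the same group node. By the girth bound, each copy embeds, two copies share at most one vertex, and every triangle lies in one copy. So each link is the disjoint union of the links of one group, which is $L$.

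**From a realization to a labeled covering.** Let $G$ realize $L$, and fix an isomorphism $\mathrm{lk}(u)\cong L$ for each $u$. Call an edge *principal over $e$ with label $\lambda$* if its codegree is $D(e,\lambda)$. The construction of $L$ gives two facts.

(a) The principal neighbors of $u$ induce disjoint copies of links of $X$, one copy of $\mathrm{lk}_X(x)$ for each $x$ and each $\nu\in\mathcal V_x$. The edge from $u$ to the copy of $x'$ lies over $xx'$ and has the label prescribed by $\nu$.

(b) If $uvw$ is a triangle, $uv$ is principal over $e$, and $vw$ is not principal, then $vw$ has codegree $r(e)$.

Split each $u$ into vertices $(u,\nu)$, and distribute its principal edges among them according to (a). Discard all other edges. This gives a graph $Y$. Put $p(u,\nu)=x$ for $\nu\in\mathcal V_x$.

Let $uvw$ be a triangle of $G$ with $uv$ and $uw$ principal, over $e$ and $e'$ respectively. By (a), $e$ and $e'$ are distinct sides of a triangle of $X$. If $vw$ were not principal, (b) would give $r(e)=r(e')$. So $vw$ is principal, over some $e''$, and the triangle survives in $Y$.

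Any two of $e,e',e''$ are distinct sides of a triangle. They cannot all share an endpoint, because the links of $X$ are triangle-free. Hence they form a triangle, and $p$ maps the three corners to its corners.

By (a), every principal edge lies in such a triangle, so $p$ maps each edge over $e$ onto $e$. Together with (a) and the survival of triangles, this shows that $p$ is a link covering. The labels agree because they are read from codegrees. ∎

## C Proofs for Section 3.3

*Proof of Theorem 3.7.* We use the following theorem of Esselstein & Winkler (2010). Given a radius and a finite set of rooted vertex-colored trees, one can decide whether some finite graph has all its neighborhoods of that radius in the set.

Let $n$ bound the orders of the graphs in $\mathcal B$, and suppose $G$ has all its $k$-hop subgraphs in $\mathcal B$. Call an induced subgraph *small* if it is an edge, or is 2-connected with diameter at most $k$. Any two vertices of a 2-connected graph lie on a common cycle. So every nontrivial block of a $k$-hop subgraph is small.

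If two small subgraphs share two vertices, their union lies in one block of the $k$-hop subgraph of a shared vertex. Hence the maximal small subgraphs, called *cells*, partition $E(G)$. Moreover, every cycle of a $k$-hop subgraph lies in a cell.

Color $G$ with $n$ colors so that distinct vertices within distance $k$ differ. Let $I$ be the incidence graph of vertices and cells. Label each vertex node by its color and each cell node by its colored graph. Call a labeled bipartite graph $I'$ of this kind *valid* if the neighbors of each cell node carry the colors of its label, once each. Placing the cells on their neighbors then defines a graph $G(I')$, and $G(I)=G$.

If $I'$ is a lift of $I$, then $G(I')$ is a lift of $G$ in which cells lift isomorphically. All cycles of $k$-hop subgraphs therefore lift to cycles, and the $k$-hop subgraphs are unchanged.

If a valid $I'$ has girth greater than $4k+2$, the $k$-hop subgraph of $v$ in $G(I')$ is determined by its $2k$-hop subgraph in $I'$, which is a labeled tree. Let $\mathcal S$ consist of the labeled rooted trees of depth at most $2k$ and degrees at most $n$ that are valid at depths below $2k$ and, when rooted at a vertex node, determine a member of $\mathcal B$. This set is finite and computable.

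Passing to finite lifts of large girth in both directions shows that a finite $G$ exists exactly when some finite labeled graph has all its $2k$-hop subgraphs in $\mathcal S$. The cited theorem decides this. ∎
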